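# Primal Safe Policy Optimization in Tabular CMDPs with $O(1/\varepsilon)$ Updates and, under Exploring Starts, $\widetilde O(1/\varepsilon^2)$ Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal methods for safe reinforcement learning maintain no Lagrange multipliers, but their guarantees are weak. The bound proved for ESPO requires order $\varepsilon^{-2}$ updates and $\varepsilon^{-4}$ samples, and it concerns a randomly selected iterate. We give a single-loop primal natural policy gradient method that halves both exponents and controls the last iterate.

On every feasible finite discounted constrained MDP, $O(1/\varepsilon)$ exact updates from the uniform policy produce a policy that is $\varepsilon$-optimal and $\varepsilon$-feasible. The bound is independent of the numbers of states and constraints, and involves no Slater or distribution-mismatch constant. If the initial state distribution has full support, a model-free version succeeds with high probability using the same order of updates and $\widetilde O(1/\varepsilon^2)$ rollouts, all generated by its own iterates. From a feasible full-support initial policy, all of these iterates are $\varepsilon$-feasible. The sample bound rests on a structural fact: the squared Hellinger distances along any subsequence of the iterates have only a logarithmically large sum. Choosing sample sizes according to these distances makes it nearly as cheap to check the safety of every iterate as that of one.

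## 1 Introduction

Safe reinforcement learning (RL) maximizes reward subject to budgets on expected costs. Primal methods choose each update from the present state of the constraints. CRPO [2] alternates between reward steps and cost steps. PCRPO [3] adds a mode that combines conflicting gradients. ESPO, due to Gu et al. [1], also varies the sample size from one iteration to the next.

Gu et al. aim at convergence, reduced oscillation and sample efficiency. Their theorem gives error of order $\sqrt{|\mathcal S||\mathcal A|/T}$ for a random iterate, with order $T$ evaluation steps per iteration. This is the rate of CRPO, so neither new ingredient improves it. There are two obstacles.

- The $O(1/T)$ proof for unconstrained natural policy gradient (NPG) [4] uses improvement at every state. This fails when the weights on reward and cost keep changing.
- A primal method needs the costs of every iterate to accuracy $\varepsilon$. Estimating them afresh takes order $\varepsilon^{-2}$ rollouts each time.

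**Can gradient manipulation and sample manipulation give a primal method the $O(1/T)$ rate of unconstrained NPG and the optimal sample exponent, while keeping its iterates safe?**

We show that they can in finite discounted problems. Our method is Floor-Tracking Policy Optimization (FTPO).

- **Convergence.** With exact evaluation and budgets relaxed by $O(1/T)$, the last iterate has error $O(1/T)$ on every feasible problem. From a feasible full-support start, no iterate exceeds the budgets given to the algorithm (Theorem 4.1).
- **Oscillation.** Alternating NPG methods need $\Omega(\varepsilon^{-2})$ updates to give the same guarantees up to $\varepsilon$, whatever their step sizes (Proposition 4.2). The path of FTPO has small quadratic variation, even under sampling noise (Proposition 4.3).
- **Sample efficiency.** If the initial state distribution has full support, $\widetilde O(\varepsilon^{-2})$ rollouts of the iterates themselves suffice (Theorem 4.4).

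## 2 Related Works

The closest works are the primal methods [1, 2, 3]. Boundary-seeking policy gradient [5] adds a correction based on the constraint residual.

Among dual approaches, NPG-PD [6] has a dimension-free $O(1/\sqrt T)$ rate on average. Methods with inner loops reach $\widetilde O(1/T)$ [7, 8], or a linear rate at a cost that grows with the number of constraints [9]. Last-iterate guarantees appear in [10, 11, 12, 13]. Mondal and Aggarwal [12] use $\widetilde O(\varepsilon^{-4})$ samples for complete policy classes. Lu et al. [13] use $\widetilde O(\varepsilon^{-2})$ gradient evaluations with an inner loop. These analyses assume Slater's condition and do not keep the intermediate policies feasible.

Ni and Kamgarpour [14] keep all iterates feasible using $\widetilde O(\varepsilon^{-6})$ samples. They allow general policy classes, but assume a strictly feasible start, a constraint qualification and a Fisher non-degeneracy condition. Model-based methods attain the exponent $2$ with a simulator [15] or a strictly feasible baseline [16]. That exponent is optimal even without constraints [17]. We know of no earlier policy gradient method that combines $O(\varepsilon^{-1})$ updates, $\widetilde O(\varepsilon^{-2})$ samples and control of every iterate.

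We adapt several known ideas.

- The floor and the quadratic program come from methods of centers [18] and multiple-gradient descent [19].
- The KL refund is a variant of the dilated bonuses of Luo, Wei and Lee [20].
- The correction of selection bias is a form of error feedback [21], and the critic is a form of implicit exploration [22].
- Using earlier iterates as comparators comes from last-iterate analyses of SGD [23, 24].
- Dyadic telescoping is used in continual counting [25] and in variance reduction [26]. Our difference estimator uses mixture importance sampling [27].

## 3 Problem Formulation

A constrained MDP (CMDP) has finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a discount $\gamma\in[0,1)$ and an initial distribution $\rho$. The reward $r$ and the costs $c_1,\dots,c_m$ take values in $[0,1]$. Put $H=1/(1-\gamma)$. The problem is
$$\max_\pi V_r^\pi(\rho)\quad\text{subject to}\quad V_{c_i}^\pi(\rho)\le b_i,\quad i=1,\dots,m.$$
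We assume that it is feasible and let $\pi^\star$ be a solution. We may take $b_i\in[0,H]$. The algorithm may be given relaxed budgets in $[0,2H]$.

A policy is *$\varepsilon$-feasible* if $V^\pi_{c_i}(\rho)\le b_i+H\varepsilon$ for all $i$. It is *$\varepsilon$-optimal* if $V_r^\pi(\rho)\ge V_r^{\pi^\star}(\rho)-H\varepsilon$.

A *rollout* runs $\pi$ from $\rho$ and stops after each step with probability $1-\gamma$. Its law is $\mathbb P^\pi$ and its expected length is $H$. Its last state-action pair has the normalized occupancy distribution $d^\pi$. We write
$$d^\pi(f)=\mathbb E_{d^\pi}f,\qquad \langle f,g\rangle_\pi=d^\pi(fg),\qquad D(\nu,\pi)=\mathbb E_{s\sim d^\nu}\mathrm{KL}\big(\nu(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$
The action-value and advantage functions of a signal $f$ are $Q_f^\pi$ and $A_f^\pi$. The squared Hellinger distance satisfies
$$h^2(\nu,\pi):=\sum_x\Big(\sqrt{\mathbb P^\nu(x)}-\sqrt{\mathbb P^\pi(x)}\Big)^2\le \mathrm{KL}(\mathbb P^\nu\|\mathbb P^\pi)=H\,D(\nu,\pi).\tag{1}$$

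The initial policy has full support, and $K=\log(1/\min_{s,a}\pi_0(a|s))$. For the uniform policy, $K=\log|\mathcal A|$.

## 4 Algorithm Design and Analysis

### 4.1 Three-Mode Optimization

Let $u_0=r$ and $u_i=1-c_i$. Using the budgets given to the algorithm, define the *scores*
$$J_0(\pi)=2+V_r^\pi(\rho)/H\in[2,3],\qquad J_i(\pi)=\big(b_i-V^\pi_{c_i}(\rho)\big)/H\in[-1,2].$$
Each $J_i(\pi)$ is $d^\pi(u_i)$ plus a known constant.

A level $x\in\mathbb R$ specifies *floors* $\beta_0(x)=x$ and $\beta_i(x)=\min\{x,0\}$ for $i\ge1$. A negative level bounds the violation. A nonnegative level requires feasibility and bounds the reward from below. For $y\in\mathbb R^{m+1}$, let
$$\operatorname{lev}(y)=\max\{x:\ y\ge\beta(x)\}.$$
This is $y_0$ if $y_1,\dots,y_m\ge0$, and $\min_i y_i$ otherwise.

FTPO keeps a nondecreasing level $\ell_t$. A quadratic program puts weight on the scores that are predicted to be lowest relative to their floors. This gives three modes.

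1. **Safety violation.** While $\ell_t<0$, all weight goes to the constraints.
2. **Soft violation.** If several scores are about equally close to their floors, their gradients are combined so that the conflicting components cancel.
3. **No violation.** If every constraint has ample slack, all weight goes to the reward.

We add two corrections to the resulting direction.

- The *refund* $e_t(s)$ returns the KL divergence of the previous step as a reward. It replaces a second-order error at states visited by $\pi^\star$ with one at states visited by $\pi_t$.
- The *audit* $\zeta_t$ replaces the previous critic noise, which influenced the choice of weights, with independent noise.

### 4.2 Sample Size Manipulation

Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $p\in(0,1)$. For a large absolute constant $C_0$, set
$$\eta=\frac1{400H^2},\quad T=\Big\lceil\frac{C_0H^2K}{\varepsilon}\Big\rceil,\quad \Lambda=1+\log_2T,\quad \alpha=\frac{\varepsilon}{C_0\Lambda},\quad L=\log\frac{C_0\,m|\mathcal S||\mathcal A|T^3}{\alpha p}.\tag{2}$$

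**Critic.** Assume $\rho_{\min}=\min_s\rho(s)>0$. Put $N_0=L\Lambda$ and $n=H|\mathcal A|N_0/\alpha$. A critic batch consists of $\lceil n/\rho_{\min}\rceil$ rollouts of $\pi_t$. Let $N(s,a)$ count those that begin with $(s,a)$. For $f$ with values in $[0,1]$, set
$$\widehat Q_f(s,a)=H\,\frac{N_0+\sum_{\text{rollouts beginning with }(s,a)}f(\text{last pair})}{N_0+N(s,a)}\in[0,H].\tag{3}$$

**Monitor.** The monitor produces an estimate $\widehat J_t$ of $J(\pi_t)$. Put $\bar\alpha=\alpha/\Lambda$. If $t$ is zero or a power of two, it averages $\lceil L/\bar\alpha^2\rceil$ rollouts of $\pi_t$.

Otherwise, let $q$ be $t$ minus the largest power of two dividing $t$, and define
$$\Upsilon(x)=\frac{\mathbb P^{\pi_t}(x)-\mathbb P^{\pi_q}(x)}{\mathbb P^{\pi_t}(x)+\mathbb P^{\pi_q}(x)}.$$
The transition probabilities cancel, so $\Upsilon$ is computable. The monitor draws rollouts from $\pi_t$ or $\pi_q$, chosen by a fair coin, as follows.

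1. Average $\Upsilon^2$ over $\lceil6L/\bar\alpha\rceil$ rollouts to obtain $\widehat v_t$.
2. Draw $X_t=\lceil64L(\widehat v_t+\bar\alpha)/\bar\alpha^2\rceil$ new rollouts.
3. Set $\widehat J_{t,i}$ to $\widehat J_{q,i}$ plus the average of $2\Upsilon\,u_i(\text{last pair})$ over these rollouts.

The sample size $X_t$ thus ranges between orders $\varepsilon^{-1}$ and $\varepsilon^{-2}$, according to how far the policy has moved.

### 4.3 Floor-Tracking Policy Optimization (FTPO)

At iteration $t$, a bar denotes centering: $\overline g(s,a)=g(s,a)-\sum_{a'}\pi_t(a'|s)g(s,a')$.

**Algorithm 1.** Set $e_0=0$, $\zeta_0=0$ and $\ell_{-1}=-\infty$. For $t=0,1,\dots,T$:

1. Obtain $\widehat J_t$ from the monitor. Draw a batch $\mathcal B_t$ of $\lceil6(m+2)L/\alpha\rceil$ pairs from $d^{\pi_t}$. Let $\widehat\jmath_t$ be the mean of $e_t/\eta$ on $\mathcal B_t$, and set
$$\ell_t=\max\{\ell_{t-1},\ \operatorname{lev}(\widehat J_t-\widehat\jmath_t\mathbf 1/20)\}.$$
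If $t=T$, return $\pi_T$.
2. From one critic batch, compute $\widehat Q_i=\widehat Q_{u_i}$ for all $i$, and $\widehat Q_e=\eta\,\widehat Q_{e_t/\eta}$.
3. For probability vectors $w\in\mathbb R^{m+1}$, put $\widehat Q_w=\sum_iw_i\widehat Q_i$ and $\varphi(w)=\overline{\eta\widehat Q_w+\widehat Q_e+\zeta_t}$. Choose
$$w_t\in\arg\min_w\ \frac1{2\eta}\|\varphi(w)\|_{\mathcal B_t}^2+w\cdot\big(\widehat J_t-\beta(\ell_t)\big),\tag{4}$$
where $\|\cdot\|_{\mathcal B_t}$ is the empirical $L^2$ norm.
4. Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\varphi(w_t)(s,a))$.
5. From a new critic batch of $\pi_t$, compute the estimate $\widetilde Q$ for the signal $\sum_iw_{t,i}u_i$. Set
$$e_{t+1}(s)=\tfrac54\mathrm{KL}\big(\pi_t(\cdot|s)\,\|\,\pi_{t+1}(\cdot|s)\big),\qquad \zeta_{t+1}=\eta(\widetilde Q-\widehat Q_{w_t}).$$

*Exact FTPO* uses the true scores and $Q$-functions, and replaces averages over $\mathcal B_t$ by expectations under $d^{\pi_t}$. It evaluates one policy per iteration, has $\zeta_t=0$, and requires no condition on $\rho$.

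### 4.4 Theoretical analysis of FTPO

**I: Last-iterate convergence.**

**Theorem 4.1.** *Run exact FTPO with $\eta=1/(400H^2)$ and budgets $b$. For $t\ge1$, put $\varepsilon_t=(400H^2K+4)/t$.*

*(a) Every iterate satisfies $J(\pi_t)\ge\beta(\ell_t)$. In particular, if $\pi_0$ is feasible, every iterate is feasible and has reward at least that of $\pi_0$.*

*(b) If a policy $\nu$ satisfies $V_{c_i}^\nu(\rho)<b_i-H\varepsilon_t$ for all $i$, then $\pi_t$ is feasible and $V_r^{\pi_t}(\rho)\ge V_r^\nu(\rho)-H\varepsilon_t$.*

*(c) For any feasible CMDP and any $T$ with $\varepsilon_T\le1/2$, the run with budgets $b_i+2H\varepsilon_T$ returns a policy that is $\varepsilon_T$-optimal and $2\varepsilon_T$-feasible.*

Parts (b) and (c) allow an infeasible start, so one may take $K=\log|\mathcal A|$. The proof is in Appendix A.3.

**II: Reduced oscillation.** Call an NPG method *alternating* if each update follows either the reward or one negative cost. Its nonnegative step sizes and its switching rule are arbitrary.

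**Proposition 4.2.** *For $0<\varepsilon\le10^{-3}$, there is a CMDP with one state, three actions and one constraint, whose uniform policy is feasible, with the following property. Suppose an exact alternating method starts from the uniform policy, stays $\varepsilon$-feasible, and never lets the reward fall more than $H\varepsilon$ below its initial value. Then it needs at least $1/(4000\varepsilon^2)$ updates to become $\varepsilon$-optimal.*

Combining gradients therefore gives a quadratic speedup. The next result bounds the movement of the sampled algorithm on all time scales at once.

**Proposition 4.3.** *Assume $\rho_{\min}>0$ and run Algorithm 1 with parameters (2). With probability at least $1-p$, every family of intervals $[q_k,t_k]\subseteq[0,T]$ with integer endpoints and disjoint interiors satisfies*
$$\sum_k h^2(\pi_{q_k},\pi_{t_k})\le C\big(HK+\log(1/\alpha)\big),$$
*where $C$ is an absolute constant.*

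Both propositions are proved in Appendix A.4.

**III: Sample efficiency.**

**Theorem 4.4.** *Consider a feasible CMDP with $\rho_{\min}>0$. Run Algorithm 1 with parameters (2) and budgets $b_i+H\varepsilon/2$. It makes $O(H^2K/\varepsilon)$ updates, and the following hold together with probability at least $1-p$.*

*(a) The last iterate is $\varepsilon$-optimal and $\varepsilon$-feasible.*

*(b) If $\pi_0$ is $(\varepsilon/4)$-feasible, every executed policy is $\varepsilon$-feasible and has reward at least $V_r^{\pi_0}(\rho)-H\varepsilon$.*

*(c) The total number of rollouts is*
$$\widetilde O\left(\Big(\frac{H|\mathcal A|}{\rho_{\min}}+m\Big)\frac{H^2K}{\varepsilon^2}\right),$$
*of which the monitor uses $\widetilde O(H^2K/\varepsilon^2)$. Here $\widetilde O$ hides powers of $L$ and $\Lambda$.*

The proof is in Appendix A.5. Estimating the scores afresh at each iteration would cost order $\varepsilon^{-3}$ rollouts, so the monitor saves a factor $1/\varepsilon$.

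Any feasible policy can be used for initialization. Mixing it at each state with the uniform policy, with weight $\varepsilon/(4H)$, gives $K\le\log(4H|\mathcal A|/\varepsilon)$. The mixture is $(\varepsilon/4)$-feasible by Lemma A.1(i).

Slack gives zero violation. Suppose $V_{c_i}^{\pi_0}(\rho)\le b_i-H\xi$ for all $i$, with $\xi\ge\varepsilon$. Applying the theorem to the budgets $b_i-H\varepsilon$ makes every executed policy exactly feasible. The output is $(1+1/\xi)\varepsilon$-optimal, by comparison with the occupancy $(1-\varepsilon/\xi)d^{\pi^\star}+(\varepsilon/\xi)d^{\pi_0}$.

## 5 Conclusion

In finite discounted CMDPs, combining conflicting gradients gives a primal method the $O(1/T)$ rate of unconstrained NPG. Under exploring starts, sample sizes chosen from the movement of the policy also give the optimal sample exponent.

These results concern FTPO, not the unmodified ESPO update. We claim no optimality in the dependence on $H$ or $\rho_{\min}$. We do not treat function approximation or report experiments.

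## References

[1] S. Gu, L. Shi, Y. Ding, A. Knoll, C. Spanos, A. Wierman, M. Jin. Enhancing efficiency of safe reinforcement learning via sample manipulation. arXiv:2405.20860, 2024.

[2] T. Xu, Y. Liang, G. Lan. CRPO: A new approach for safe reinforcement learning with convergence guarantee. ICML, 2021.

[3] S. Gu et al. Balance reward and safety optimization for safe reinforcement learning: A perspective of gradient manipulation. AAAI, 2024.

[4] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.

[5] C. Fan, J. Zhu, Y. Zhang, H. Wei. Boundary-seeking policy gradient for safe reinforcement learning. arXiv:2608.10204, 2026.

[6] D. Ding, K. Zhang, T. Başar, M. Jovanović. Natural policy gradient primal-dual method for constrained Markov decision processes. NeurIPS, 2020.

[7] T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Policy optimization for constrained MDPs with provable fast global convergence. arXiv:2111.00552, 2021.

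[8] T. Li et al. Faster algorithm and sharper analysis for constrained Markov decision process. arXiv:2110.10351, 2021.

[9] E. Gladin et al. Algorithm for constrained Markov decision process with linear convergence. AISTATS, 2023.

[10] D. Ying, Y. Ding, J. Lavaei. A dual approach to constrained Markov decision processes with entropy regularization. AISTATS, 2022.

[11] D. Ding, C.-Y. Wei, K. Zhang, A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. NeurIPS, 2023.

[12] W. U. Mondal, V. Aggarwal. Last-iterate convergence of general parameterized policies in constrained MDPs. TMLR, 2026.

[13] M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524, 2026.

[14] T. Ni, M. Kamgarpour. A safe exploration approach to constrained Markov decision processes. AISTATS, 2025.

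[15] S. Vaswani, L. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. NeurIPS, 2022.

[16] A. Bura et al. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. NeurIPS, 2022.

[17] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[18] O. Pironneau, E. Polak. On the rate of convergence of certain methods of centers. Mathematical Programming, 1972.

[19] J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. Comptes Rendus Mathématique, 2012.

[20] H. Luo, C.-Y. Wei, C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. NeurIPS, 2021.

[21] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

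[22] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.

[23] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML, 2013.

[24] N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.

[25] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.

[26] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.

[27] E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.

[28] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

# Appendix

## A Proof of the theoretical analysis

### A.1 Preliminaries

**Notation.** The letter $C$ denotes absolute constants that do not depend on $C_0$. Put $\delta=\sqrt{\alpha/\eta}=20H\sqrt\alpha$ and $\theta=1/(8\Lambda)$. Define
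$$\sigma_t(\pi)=J(\pi)-\beta(\ell_t),\qquad F_t(\pi)=\min_i\sigma_{t,i}(\pi),\qquad j_t=d^{\pi_t}(e_t)/\eta,$$
$$f_t=F_t(\pi_t)-j_t/40,\qquad g_{t+1}=F_t(\pi_{t+1})-j_{t+1}/5.$$

Time $t$ is a *record* if the second term attains the maximum in Step 1. Time $0$ is a record, and the level changes only at records.

Within iteration $t$, the true $Q$-functions of $u_i$, $\sum_iw_{t,i}u_i$ and $e_t$ under $\pi_t$ are written $Q_i$, $Q_w$ and $Q_e$. Advantages are named likewise. We also write $\widehat A_i=\overline{\widehat Q_i}$ and $\varphi=\varphi(w_t)$. For a comparator $\nu$, put $D_t=D(\nu,\pi_t)$ and
$$R_t(g)=\mathbb E_{s\sim d^\nu}\sum_a(\nu-\pi_t)(a|s)\,g(s,a),\qquad M_t=\eta(\widetilde Q-Q_w)+(\widehat Q_e-Q_e).$$

Let $\nu^\circ$ maximize $\operatorname{lev}(J(\nu)+\alpha\mathbf 1)$. It exists because the set of occupancies is compact and $\operatorname{lev}$ is upper semicontinuous. It does not depend on the samples.

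**Size of a step.** Suppose $0\le e_t\le\eta$. By (3), $|\zeta_t|\le\eta H\le1/400$, and the uncentered direction lies in $[-\eta H,3\eta H]$. Hence $|\varphi(w)|\le4\eta H\le0.01$ for all $w$. Let
$$k(s)=\log\mathbb E_{a\sim\pi_t(\cdot|s)}e^{\varphi(s,a)}=\mathrm{KL}\big(\pi_t(\cdot|s)\,\|\,\pi_{t+1}(\cdot|s)\big).$$
Since $\varphi$ is centered,
$$0\le k(s)\le0.51\,\mathbb E_{a\sim\pi_t(\cdot|s)}\varphi(s,a)^2\le0.03\eta.\tag{5}$$
By induction, $0\le e_t\le\eta$ for all $t$.

**Lemma A.1.** *Let $\pi,\pi'$ be policies.*

*(i) $d^{\pi'}(f)-d^\pi(f)=d^{\pi'}(A_f^\pi)$.*

*(ii) $\|A_f^\pi\|_\pi^2\le H\,d^\pi(f^2)$.*

*(iii) Let $\pi'=\pi e^{\varphi-k}$, where $\varphi$ is centered under $\pi$ and $k(s)$ is the normalizer. If $0\le f\le1$, then*
$$|d^{\pi'}(f)-d^\pi(f)-\langle A_f^\pi,\varphi\rangle_\pi|\le H\,d^\pi(k).$$

*(iv) If $0\le f\le\eta$, then $\sqrt{d^{\pi'}(f)}\le\sqrt{d^\pi(f)}+\sqrt\eta\,h(\pi,\pi')$.*

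*(v) For distributions $\mu,\mu'$ on $\mathcal A$ and $|g|\le1/400$,*
$$\Big|\sum_a(\mu'-\mu)g\Big|\le\tfrac14\min\{\mathrm{KL}(\mu\|\mu'),\mathrm{KL}(\mu'\|\mu)\}+5\sum_a\mu g^2.$$

*Proof.* Part (i) is the performance difference lemma [28].

For a rollout of $\pi$, let $\Sigma g$ be the sum of $g$ along the rollout, and let $f^*$ be the value of $f$ at its last pair. Step $j$ is reached with probability $\gamma^j$, so $\mathbb E\,\Sigma g=Hd^\pi(g)$. Given the pair at step $j$, the conditional mean of $f^*$ is $Q_f^\pi/H$. If $g$ is centered, the summands of $\Sigma g$ are martingale differences. For centered $g$ we therefore have
$$\mathbb E[f^*\Sigma g]=\langle A_f^\pi,g\rangle_\pi,\qquad \mathbb E(\Sigma g)^2=H\|g\|_\pi^2.$$
Cauchy–Schwarz with $g=A_f^\pi$ proves (ii).

For (iii), the log-likelihood ratio of a rollout is $Y=\Sigma\varphi-\Sigma k$. The expression inside the absolute value equals
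$$\mathbb E[f^*(e^Y-1-Y)]-\mathbb E[f^*\Sigma k].$$
Both $e^Y-1-Y$ and $\Sigma k$ are nonnegative with mean $Hd^\pi(k)$. Both expectations therefore lie in $[0,Hd^\pi(k)]$.

Part (iv) is the triangle inequality in $\ell^2$ for $\sqrt{f^*\mathbb P^{\pi'}}$ and $\sqrt{f^*\mathbb P^\pi}$.

For (v), put $x=|\sqrt{\mu'}-\sqrt\mu|$. Then
$$|\mu'-\mu||g|\le2x\sqrt\mu\,|g|+x^2/400\le x^2/4+5\mu g^2.$$
Sum over actions, and bound the squared Hellinger distance by either KL divergence. ∎

**Concentration.** We use Bernstein's inequality in the following form. Suppose $|X|\le B$ and $\mathbb EX^2\le v$. With probability at least $1-2e^{-L}$, the mean of $N$ independent copies of $X$ has error at most
$$\sqrt{2vL/N}+2BL/N.\tag{6}$$
For a variable in $[0,1]$ with mean $v$ and empirical mean $\widehat v$, this gives
$$v\le2\widehat v+6L/N,\qquad \widehat v\le2v+6L/N.\tag{7}$$

### A.2 Key lemmas

Call a run *accurate* if the following hold at all iterations.

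- **(E1)** $\|\widehat J_t-J(\pi_t)\|_\infty\le\alpha$, $\ j_t\le2\widehat\jmath_t+\alpha$, and $\widehat\jmath_t\le2j_t+\alpha$.
- **(E2)** Each estimate (3) satisfies $\sum_a\pi_t(a|s)(\widehat Q_f-Q_f^{\pi_t})^2(s,a)\le\delta^2$ at every state.
- **(E3)** For all $i$ and $w$, $\ |\langle\widehat A_i,\varphi(w)\rangle_{\mathcal B_t}-\langle\widehat A_i,\varphi(w)\rangle_{\pi_t}|\le\delta\|\varphi(w)\|_{\pi_t}+\alpha$.
- **(E4)** Let either $\nu=\pi_q$ and $q<t\le T$, or $\nu\in\{\pi^\star,\nu^\circ\}$ and $(q,t)=(0,T)$. For every $t'\in(q,t]$,
$$-\sum_{\tau=q}^{t'-1}R_\tau(M_\tau)\le\theta\max_{q\le\tau\le t}D_\tau+6\eta\alpha(t-q).$$

An exact run is accurate with $\alpha=\delta=0$.

**Lemma A.2 (Accuracy).** *With parameters (2), the run is accurate with probability at least $1-p$. On the same event, $\widehat v_t\le2h^2(\pi_q,\pi_t)+\bar\alpha$ for every pair $(q,t)$ used by the monitor.*

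The remaining lemmas are deterministic statements about accurate runs. All proofs are in Appendix A.6.

**Lemma A.3 (Level).** *At a record, $f_t\ge-2\alpha$. At all times, $g_{t+1}\le\ell_{t+1}-\ell_t+2\alpha$. Also, $\ell_T-\ell_0\le4+2\alpha$.*

**Lemma A.4 (One step).**
$$F_t(\pi_{t+1})\ge w_t\cdot\sigma_t(\pi_t)+\tfrac54j_{t+1}-\tfrac1{40}j_t-C\alpha.$$

**Lemma A.5 (Potential).** *For any policy $\nu$, define*
$$\Psi_t=D_t-d^\nu(e_t)+\tfrac{41}{40}\eta j_t-R_t(\zeta_t).$$
*Then $\Psi_t\ge D_t/2-C\eta\alpha$, and*
$$\Psi_{t+1}\le\Psi_t+\eta\big(g_{t+1}-w_t\cdot\sigma_t(\nu)\big)-R_t(M_t)+C\eta\alpha.\tag{8}$$

**Lemma A.6 (Comparison).** *(a) Let $\nu\in\{\pi^\star,\nu^\circ\}$. If $w_\tau\cdot\sigma_\tau(\nu)\ge-\alpha$ for all $\tau<T$, then*
$$\sum_{\tau<T}w_\tau\cdot\sigma_\tau(\nu)\le2K/\eta+10+C\alpha T.$$
*(b) Fix $q<t$. Define*
$$S_{t'}=\sum_{\tau=q}^{t'-1}\Big[g_{\tau+1}-f_q+w_\tau\cdot\big(\beta(\ell_\tau)-\beta(\ell_q)\big)\Big],\qquad S^*=\max_{q\le t'\le t}S_{t'}\ge0.$$
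*Then*
$$D(\pi_q,\pi_t)\le4\eta S^*+C\eta\alpha(t-q),\qquad S_t\ge-4\theta S^*-C\alpha(t-q).$$

**Lemma A.7 (Floors).** *For every $t$, $\ F_t(\pi_t)\ge f_t\ge-C\alpha\Lambda$.*

### A.3 Proof of Theorem 4.1

Here $\alpha=0$ and $M_t=0$. Lemma A.7 gives $J(\pi_t)\ge\beta(\ell_t)$. If $\pi_0$ is feasible, then $\ell_0=J_0(\pi_0)>0$. This proves (a).

For (b), sum (8) over the first $t$ iterations. We have $\Psi_0\le K$ and $\Psi_t\ge0$. Lemma A.3 gives $\sum_\tau g_{\tau+1}\le4$. Since the floors are nondecreasing, $w_\tau\cdot\sigma_\tau(\nu)\ge F_t(\nu)$. Therefore
$$F_t(\nu)\le(K/\eta+4)/t=\varepsilon_t.$$
By hypothesis, $\sigma_{t,i}(\nu)\ge J_i(\nu)>\varepsilon_t$ for all $i\ge1$. In particular $\varepsilon_t<2$. The minimum defining $F_t(\nu)$ must then be attained at $i=0$, so
$$\ell_t\ge J_0(\nu)-\varepsilon_t>0.$$
Part (a) now gives (b). Part (c) is (b) with $\nu=\pi^\star$ and the relaxed budgets. ∎

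### A.4 Proofs of Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* Take $\gamma=0$ and $b=1/2$. Give the three actions the reward-cost pairs
$$(1,1),\qquad(0,0),\qquad(\tfrac12+8\varepsilon,\tfrac12).$$
Let $z$ be the sum of the reward step sizes so far, and let $x$ be $z$ minus the sum of the cost step sizes. The action probabilities $(p_1,p_2,p_3)$ are proportional to $(e^{x/2},e^{-x/2},e^{8\varepsilon z})$. Moreover,
$$V_c=\tfrac12+\tfrac12(p_1-p_2),\qquad V_r=V_c+8\varepsilon p_3.$$
The hypotheses give $V_c\le\frac12+\varepsilon$ and $V_r\ge\frac12-\varepsilon$. Hence $|p_1-p_2|\le18\varepsilon$ at every iterate.

We claim that an update from a point with $z\le1/(8\varepsilon)$ and $|x|\le220\varepsilon$ leads to a point $(z',x')$ with $|x'|\le220\varepsilon$. For either kind of update, $z'-z\le|x'|+1$. Thus $e^{8\varepsilon z'}\le e^{2+|x'|/2}$, and at the new point
$$18\varepsilon\ge|p_1-p_2|\ge\frac{1-e^{-|x'|}}{2+e^2}\ge\frac{1-e^{-|x'|}}{10}.$$
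This proves the claim, since $\varepsilon\le10^{-3}$. By induction, every update made while $z\le1/(8\varepsilon)$ increases $z$ by at most $440\varepsilon$.

The optimal value is $\frac12+8\varepsilon$. A policy that is both $\varepsilon$-optimal and $\varepsilon$-feasible has $p_3\ge3/4$. This forces $e^{8\varepsilon z}\ge6$, so $z>1/(8\varepsilon)$. Reaching such a policy takes at least $1/(3520\varepsilon^2)$ updates. ∎

*Proof of Proposition 4.3.* Work on the event of Lemma A.2. By (E1) and the monotonicity of $\operatorname{lev}$, we have $\ell_T\le\operatorname{lev}(J(\nu^\circ)+\alpha\mathbf 1)$. Hence $J(\nu^\circ)\ge\beta(\ell_T)-\alpha\mathbf 1$. Put
$$G_\tau=\beta(\ell_T)-\beta(\ell_\tau)+\alpha\mathbf 1.$$
Then $w_\tau\cdot\sigma_\tau(\nu^\circ)\ge w_\tau\cdot G_\tau-2\alpha\ge-\alpha$. Lemma A.6(a) gives
$$\sum_{\tau<T}w_\tau\cdot G_\tau\le2K/\eta+10+C\alpha T.\tag{9}$$

The coordinates of $G_\tau$ are nonincreasing in $\tau$ and lie in $[\alpha,6]$. Coordinates $1,\dots,m$ coincide. Call an interval *exceptional* if some coordinate more than halves across it. There are at most $2\log_2(6/\alpha)$ exceptional intervals, and each contributes at most $2$ to the sum.

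On any other interval $[q,t]$, we have $\beta(\ell_\tau)-\beta(\ell_q)=G_q-G_\tau\le G_\tau$. Lemmas A.3, A.6(b) and A.7 yield
$$D(\pi_q,\pi_t)\le4\eta\Big(\ell_t-\ell_q+\sum_{\tau=q}^{t-1}w_\tau\cdot G_\tau\Big)+C\eta\alpha\Lambda(t-q).$$
Sum over these intervals and apply (9). By (2), $\eta\alpha\Lambda T\le K$, and $K\ge\log2$. The total is therefore at most $CK$. Inequality (1) completes the proof. ∎

### A.5 Proof of Theorem 4.4

Work on the event of Lemma A.2. For large $C_0$, Lemma A.7 gives
$$J(\pi_t)\ge\beta(\ell_t)-(\varepsilon/4)\mathbf 1\quad\text{for all }t.\tag{10}$$

*(a)* We first show that $F_T(\pi^\star)\le\varepsilon/4$. We may assume $F_T(\pi^\star)\ge0$. Then $w_\tau\cdot\sigma_\tau(\pi^\star)\ge F_T(\pi^\star)\ge0$, and Lemma A.6(a) gives
$$F_T(\pi^\star)\le\frac{800H^2K+10}{T}+C\alpha\le\varepsilon/4.$$
The relaxed budgets give $J_i(\pi^\star)\ge\varepsilon/2$ for $i\ge1$. The minimum is therefore attained at $i=0$, so $\ell_T\ge J_0(\pi^\star)-\varepsilon/4>0$. By (10), $\pi_T$ is $(\varepsilon/2)$-optimal and $(3\varepsilon/4)$-feasible for the original problem.

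*(b)* We have $\widehat J_{0,i}\ge\varepsilon/4-\alpha\ge0$ for $i\ge1$, and $\widehat\jmath_0=0$. Hence $\ell_0\ge J_0(\pi_0)-\alpha>0$. Now (10) proves the claim for all iterates, and the algorithm executes no other policy.

*(c)* The critic batches and the batches $\mathcal B_t$ use
$$O\left(\frac{TL}{\alpha}\Big(\frac{H|\mathcal A|\Lambda}{\rho_{\min}}+m\Big)\right)$$
rollouts.

The intervals $[q,t]$ used by the monitor have at most $\Lambda$ distinct lengths, and intervals of equal length have disjoint interiors. Proposition 4.3, which holds on the same event, gives
$$\sum_t\widehat v_t\le C\Lambda\big(HK+\log(1/\alpha)\big)+T\bar\alpha.$$
There are at most $\Lambda+1$ direct estimates. The monitor therefore uses
$$O\left(\frac{L\Lambda\big(HK+\log(1/\alpha)\big)}{\bar\alpha^2}+\frac{LT}{\bar\alpha}\right)=\widetilde O(H^2K/\varepsilon^2)$$
rollouts. ∎

### A.6 Proof of auxiliary results

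#### A.6.1 Proof of Lemma A.2

Each concentration bound below is applied conditionally on the data that define the relevant estimator.

**(E1).** The claims about $\widehat\jmath_t$ follow from (7). Each direct estimate of the monitor has error at most $\bar\alpha$, by Hoeffding's inequality.

Under the mixture of $\mathbb P^{\pi_t}$ and $\mathbb P^{\pi_q}$, the variable $2\Upsilon u_i$ has mean $J_i(\pi_t)-J_i(\pi_q)$ and absolute value at most $2$. Its second moment is at most $4v$, where
$$v=\mathbb E\Upsilon^2=\frac12\sum_x\frac{(\mathbb P^{\pi_t}-\mathbb P^{\pi_q})^2}{\mathbb P^{\pi_t}+\mathbb P^{\pi_q}}\le h^2(\pi_q,\pi_t).$$
By (7), $v\le2\widehat v_t+\bar\alpha$ and $\widehat v_t\le2v+\bar\alpha$. By (6) and the choice of $X_t$, the estimated difference has error at most $\bar\alpha/2+\bar\alpha/16$. Each $\widehat J_t$ is a sum of at most $\Lambda$ estimates, so its error is at most $\alpha$.

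**(E2).** The count $N=N(s,a)$ is binomial with mean at least $n\pi_t(a|s)$. By the Chernoff bound, except with probability $e^{-L}$,
$$N+N_0\ge n\pi_t(a|s)/2.\tag{11}$$
Given the counts, Hoeffding's inequality yields
$$|\widehat Q_f-Q_f|\le H\,\frac{N_0+\sqrt{NL}}{N+N_0}\le2H\sqrt{\frac{N_0}{N+N_0}}.$$
The weighted squared error is thus at most $8H^2N_0|\mathcal A|/n\le\delta^2$.

**(E3).** Condition on the critic batch of Step 2, which is independent of $\mathcal B_t$ given the past. For fixed $i$ and $w$, the variable $\widehat A_i\varphi(w)$ is bounded by $0.01$ and has second moment at most $H^2\|\varphi(w)\|_{\pi_t}^2$.

The simplex has an $\ell_1$-net of radius $\alpha$ and size at most $(3/\alpha)^{m+1}\le e^{(m+1)L}$. Apply (6) with $(m+2)L$ in place of $L$. The deviations on the net are then at most
$$H\sqrt\alpha\,\|\varphi(w)\|_{\pi_t}+\alpha/300.$$
Moving $w$ to a nearest net point changes $\varphi(w)$ by at most $\eta H\alpha$ pointwise. This costs less than $\alpha/100$ in the bound, which proves (E3).

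**(E4).** Consider one critic estimate at iteration $\tau$, for a signal $f$ with values in $[0,1]$ that is fixed before the batch is drawn. Put $Y=R_\tau(Q_f-\widehat Q_f)$, and condition on the first pairs of all rollouts in the batch. Suppose that (11) holds for all pairs, that $D_\tau\le\kappa$, and that $0<\lambda\le N_0/(6H\kappa)$. We claim that
$$\log\mathbb Ee^{\lambda Y}\le2\lambda^2H^2\kappa/n+2\lambda\alpha.\tag{12}$$

The contributions of different pairs $(s,a)$ to $Y$ are independent. Each has the form
$$x\left(\frac{Z_1+\dots+Z_N}{N+N_0}-\mu\right),\qquad x=d^\nu(s)(\nu-\pi_\tau)(a|s).$$
Here the $Z_l\in[0,H]$ are independent with mean $\mu=H-Q_f(s,a)$. Abbreviate the two action probabilities by $\nu$ and $\pi$.

*Case $\nu>2\pi$.* Here $0\le x\le6d^\nu(s)(\sqrt\nu-\sqrt\pi)^2\le6\kappa$. If $N=0$, the contribution is nonpositive. Otherwise put $z=\lambda xH/(N+N_0)$, so that $z\le N_0/(N+N_0)$. Then
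$$N(e^z-1)\le Nz/(1-z)\le\lambda xH.$$
By convexity, $\mathbb Ee^{zZ_l/H}\le\exp((e^z-1)\mu/H)$. The logarithmic moment generating function of this contribution is therefore at most zero.

*Case $\nu\le2\pi$.* Here $|x|\le d^\nu(s)\pi$ and $x^2\le6d^\nu(s)\pi(\sqrt\nu-\sqrt\pi)^2$. By Hoeffding's lemma and (11), the logarithmic moment generating function is at most
$$\frac2{n\pi}\left(\frac{\lambda^2x^2H^2}{8}+\lambda|x|HN_0\right).$$
Summing over pairs and using $HN_0|\mathcal A|/n=\alpha$ proves (12).

Now fix the comparator, the window $[q,t]$, and $\kappa$. Choose $\lambda=2\eta L/(\theta\kappa)=16\eta N_0/\kappa$. This is admissible because $96\eta H\le1$. The right side of (12) is then at most $2.5\lambda\alpha$.

We have $-R_\tau(M_\tau)=\eta(Y_\tau+Y_\tau')$. The first term comes from Step 2 with $f=e_\tau/\eta$. The second comes from Step 5 with $f=\sum_iw_{\tau,i}u_i$. In both cases, $f$ is fixed before its batch is drawn.

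Replace a term by zero whenever (11) or $D_\tau\le\kappa$ fails. By (12), the running product of the factors $\exp(\lambda Y-2.5\lambda\alpha)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$, all partial sums of the modified terms $\eta Y$ in the window are at most
$$\eta L/\lambda+5\eta\alpha(t-q)=\theta\kappa/2+5\eta\alpha(t-q).$$

Each update changes the log-probabilities by at most $1$, so $D_\tau\le K+T$. Take a union bound over the values $\kappa=2^l\eta\alpha$, $l\ge0$, up to the first one exceeding $K+T$. Then choose the smallest such $\kappa$ that is at least $\max_{q\le\tau\le t}D_\tau$. For this value, and on the event (11), no term is modified. Also $\kappa\le\max\{\eta\alpha,2\max_\tau D_\tau\}$. This proves (E4).

In total we have excluded $O(m|\mathcal S||\mathcal A|T^3/\alpha)$ events, each of probability at most $2e^{-L}$. The choice of $L$ completes the proof. ∎

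#### A.6.2 Proof of Lemma A.3

At a record, $\widehat J_t-\widehat\jmath_t\mathbf 1/20\ge\beta(\ell_t)$. By (E1), $F_t(\pi_t)\ge j_t/40-2\alpha$.

Next, put $y=\widehat J_{t+1}-\widehat\jmath_{t+1}\mathbf 1/20$ and $x=\min_i(y_i-\beta_i(\ell_t))$. By (E1), $x\ge g_{t+1}-2\alpha$. If $x\ge0$, then $y\ge\beta(\ell_t+x)$, because each $\beta_i$ is $1$-Lipschitz. Hence $\ell_{t+1}-\ell_t\ge x$. This inequality is trivial if $x<0$.

Finally, $\ell_0\ge-1-\alpha$ and $\ell_T\le3+\alpha$. ∎

#### A.6.3 Proof of Lemma A.4

Norms and inner products without subscripts are taken under $d^{\pi_t}$. By (E2), $\zeta_{t+1}$ has second moment at most $4\eta^2\delta^2=4\eta\alpha$ under each $\pi_t(\cdot|s)$. Since $\pi_{t+1}\le e^{0.01}\pi_t$,
$$\sum_a\pi(a|s)\zeta_{t+1}(s,a)^2\le5\eta\alpha\qquad\text{for }\pi\in\{\pi_t,\pi_{t+1}\}.\tag{13}$$
Using (13) for $\zeta_t$ and (E2) for the other errors, we obtain
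$$\|\varphi-\eta A_w-A_e\|\le5\eta\delta.\tag{14}$$

Let $\widehat\sigma=\widehat J_t-\beta(\ell_t)$. The optimality conditions of (4) give, for every $i$,
$$\widehat\sigma_i+\langle\widehat A_i,\varphi\rangle_{\mathcal B_t}\ge\sum_lw_{t,l}\Big(\widehat\sigma_l+\langle\widehat A_l,\varphi\rangle_{\mathcal B_t}\Big).$$
By (E1)–(E3), replacing either side by its exact counterpart changes it by at most $2\delta\|\varphi\|+2\alpha$. Apply Lemma A.1(iii) to each $u_i$ and minimize over $i$. This gives
$$F_t(\pi_{t+1})\ge w_t\cdot\sigma_t(\pi_t)+\langle A_w,\varphi\rangle-Hd^{\pi_t}(k)-4\delta\|\varphi\|-4\alpha.$$

By Lemma A.1(ii), $\|A_e\|^2\le H\eta\cdot\eta j_t\le\eta j_t/400$. Hence $|\langle A_e,\varphi\rangle|\le(\eta j_t+\|\varphi\|^2)/40$. Together with (14), this yields
$$\langle A_w,\varphi\rangle\ge\frac{39}{40}\frac{\|\varphi\|^2}{\eta}-\frac{j_t}{40}-5\delta\|\varphi\|.$$
By (5), $Hd^{\pi_t}(k)\le0.002\|\varphi\|^2/\eta$. Also $9\delta\|\varphi\|\le\|\varphi\|^2/(20\eta)+405\alpha$. Therefore
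$$F_t(\pi_{t+1})\ge w_t\cdot\sigma_t(\pi_t)+0.92\,\|\varphi\|^2/\eta-j_t/40-C\alpha.$$

It remains to bound $j_{t+1}$. By (1), $h^2(\pi_t,\pi_{t+1})\le Hd^{\pi_t}(k)$. Lemma A.1(iv) and (5) give
$$\eta j_{t+1}=\tfrac54d^{\pi_{t+1}}(k)\le\tfrac54\big(1+\sqrt{\eta H}\big)^2d^{\pi_t}(k)\le0.71\|\varphi\|^2.$$
Since $0.92\ge\frac54\cdot0.71$, the lemma follows. ∎

#### A.6.4 Proof of Lemma A.5

Lemma A.1(iv) and (1) give
$$d^\nu(e_t)\le\tfrac{41}{40}\eta j_t+41\eta HD_t\le\tfrac{41}{40}\eta j_t+D_t/4.$$
Lemma A.1(v) and (13) give $|R_t(\zeta_t)|\le D_t/4+25\eta\alpha$. This proves the lower bound on $\Psi_t$.

By the definitions of $M_t$ and $\zeta_{t+1}$,
$$\varphi=\eta A_w+A_e+\overline{M_t+\zeta_t-\zeta_{t+1}}.$$
The update gives $D_t-D_{t+1}=d^\nu(\varphi)-d^\nu(k)$. By Lemma A.1(i),
$$\begin{aligned}D_t-D_{t+1}={}&\eta\,w_t\cdot\big(\sigma_t(\nu)-\sigma_t(\pi_t)\big)+d^\nu(e_t)-\eta j_t-d^\nu(k)\\&+R_t(M_t)+R_t(\zeta_t)-R_t(\zeta_{t+1}).\end{aligned}$$

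Apply Lemma A.1(v) to $\pi_t(\cdot|s)$ and $\pi_{t+1}(\cdot|s)$, and use (13). This gives
$$R_t(\zeta_{t+1})\le R_{t+1}(\zeta_{t+1})+\tfrac14d^\nu(k)+25\eta\alpha.$$
The two terms involving $k$ add up to $\frac54d^\nu(k)=d^\nu(e_{t+1})$. Hence
$$\Psi_t-\Psi_{t+1}\ge\eta\Big[w_t\cdot\sigma_t(\nu)-w_t\cdot\sigma_t(\pi_t)+\tfrac1{40}j_t-\tfrac{41}{40}j_{t+1}\Big]+R_t(M_t)-25\eta\alpha.$$
Substitute Lemma A.4 and use $\frac54-\frac{41}{40}\ge\frac15$ to obtain (8). ∎

#### A.6.5 Proof of Lemma A.6

In each part, let $D^*$ be the maximum of $D_\tau$ over the window.

*(a)* Sum (8), using $\Psi_0\le K$, Lemma A.3 and (E4). For all $t\le T$,
$$\tfrac12D_t+\eta\sum_{\tau<t}w_\tau\cdot\sigma_\tau(\nu)\le K+5\eta+\theta D^*+C\eta\alpha T.$$
The sum on the left is at least $-\alpha T$, and $\theta\le1/4$. Maximizing over $t$ gives $D^*\le4(K+5\eta)+C\eta\alpha T$. Substituting this bound at $t=T$ proves (a).

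*(b)* Take $\nu=\pi_q$. Then $\Psi_q=\eta j_q/40$, and
$$w_\tau\cdot\sigma_\tau(\pi_q)\ge f_q+j_q/40-w_\tau\cdot\big(\beta(\ell_\tau)-\beta(\ell_q)\big).$$
Sum (8) from $q$ onward. The first occurrence of $j_q/40$ cancels $\Psi_q$, and the others can be dropped. By (E4), for $q<t'\le t$,
$$\tfrac12D_{t'}\le\eta S_{t'}+\theta D^*+C\eta\alpha(t-q).$$
Since $D_q=0$, maximizing over $t'$ gives $D^*\le4\eta S^*+C\eta\alpha(t-q)$. This is the first claim. Substituting it at $t'=t$ and using $D_t\ge0$ gives the second. ∎

#### A.6.6 Proof of Lemma A.7

Consider a maximal block of times that begins at a record $t_0$ and contains no other record. The level is constant on this block. Let $B$ be the maximum of $\max\{-f_\tau,0\}$ over the block.

If $\tau$ and $\tau+1$ both lie in the block, then $g_{\tau+1}\le f_{\tau+1}$. Lemma A.3 also gives $g_{\tau+1}\le2\alpha$. So for $q<t$ in the block, Lemma A.6(b) applies with $S^*\le(t-q)(B+2\alpha)$. It yields
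$$f_q\le\bar f_q+E,\qquad\text{where}\quad\bar f_q=\frac1{t-q}\sum_{\tau=q+1}^tf_\tau,\quad E=4\theta B+C\alpha.$$

Fix $t>t_0$ in the block. For $t_0<q<t$,
$$\bar f_{q-1}=\frac{f_q+(t-q)\bar f_q}{t-q+1}\le\bar f_q+\frac E{t-q+1}.$$
Since $\bar f_{t-1}=f_t$, summing gives
$$f_{t_0}\le f_t+E\sum_{l=1}^{t-t_0}\frac1l\le f_t+E\Lambda.$$

By Lemma A.3, $f_{t_0}\ge-2\alpha$. Since $4\theta\Lambda=1/2$, it follows that $-f_t\le B/2+C\alpha\Lambda$ throughout the block. Therefore $B\le2C\alpha\Lambda$. Every time belongs to such a block, which proves the lemma. ∎
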